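# A hybrid method that converges superlinearly from almost every starting point on every coercive analytic least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid methods for minimizing $F(x)=(1/2)f^T(x)f(x)$, $x\in R^n$, are known to converge superlinearly if the Hessian matrix at the limit is positive definite. We describe a hybrid method that needs no such condition when $f$ is real analytic. It combines the Gauss–Newton trust region method with extrapolation along a regularization path, and it uses only residuals, Jacobian matrices and linear systems of order $n$. If the level sets of $F$ are bounded, then from almost every starting point it converges to a stationary point with Q-order greater than one. Eventually each iteration costs $n+4$ evaluations and one matrix decomposition. The residual may be zero or nonzero, the Jacobian and Hessian matrices may have any rank, and the limit need not be isolated. From almost every point near a zero of $f$, the method converges in the same way to a zero, even if the level sets are unbounded. The order depends on the problem and on the starting point, and exact arithmetic is assumed. For comparison, we give a polynomial problem in two variables on which the Gauss–Newton and Newton trust region methods are sublinear from an open set of starting points.

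## 1 Introduction

Let $f:R^n\to R^m$ be a mapping with components $f_k$ and Jacobian matrix $J$. We want to minimize

$$F(x)=\tfrac12 f^T(x)f(x),\tag{1}$$

whose gradient and Hessian matrix are

$$g(x)=J^T(x)f(x),\qquad G(x)=J^T(x)J(x)+\sum_{k=1}^m f_k(x)\nabla^2f_k(x).\tag{2}$$

An *evaluation* is the computation of $f$ and $J$ at one point. Norms are Euclidean or spectral, "almost every" refers to the Lebesgue measure, and arithmetic is exact. A sequence $x_k\to x_*$ has Q-order at least $\kappa$ if $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^\kappa)$. Two assumptions will be used.

**Assumption A1** The mapping $f$ is twice continuously differentiable, and its second derivatives are Lipschitz continuous on bounded sets.

**Assumption A2** The graph of $f$ is a subanalytic set [4].

**Remark 1.** Both assumptions hold for every real analytic mapping. They also hold for twice continuously differentiable splines with finitely many polyhedral pieces. Neither assumption says anything about nondegeneracy of the solution.

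Hybrid methods [11] are meant to converge fast without knowing in advance what kind of solution they approach. Lukšan, Matonoha and Vlček [15] give a unified theory of such methods for zero and nonzero residuals. Their theorems on superlinear convergence of hybrid methods assume that $G(x_*)$ is positive definite. We ask whether one method can be fast at all solutions, including the degenerate ones.

The known answers need additional structure.

- Superlinear convergence to nonisolated solutions holds under a local error bound or a related regularity condition [18], [21], [22]. It also holds under Hölder error bounds with exponents close to one [1].
- A nearly linear rate can be obtained under fourth order growth [8].
- For general analytic functions, the Łojasiewicz inequality gives rates that may be sublinear [2].
- Deflation restores quadratic convergence at isolated singular zeros [12], [14], but it uses higher derivatives and decisions about numerical rank.

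Our main result is Theorem 6. If A1 and A2 hold and the level sets of $F$ are bounded, then the method of Description 2 converges from almost every starting point to a stationary point with Q-order greater than one. It reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations, where the constant depends on the problem and on the starting point. Theorem 7 is a local version, which applies at every zero of $f$. We know of no earlier result of this generality for a method that uses only first derivatives and linear algebra. A condition beyond smoothness is to be expected, since bisection is asymptotically almost optimal for infinitely differentiable scalar equations with zeros of arbitrary multiplicity [19].

The closest earlier work is the power series method of Morgan, Sommese and Wampler [16]. It approximates a singular endpoint of a homotopy path by interpolation in a fractional power of the path parameter, and we take this idea from there. Related extrapolations are used in penalty methods [10] and, with the square root of the parameter, in interior point methods [20]. Our path is that of the iteratively regularized Gauss–Newton method [3], and it is a probability-one homotopy in the sense of [6]. The distance from a random point is combined with homotopy techniques in [13] to find real zeros of polynomial systems.

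Three further ingredients lead to the convergence theorem. The first is an estimate showing that, for almost every starting point, the inverse Hessian matrix along a bounded path is $O(1/\mu)$, where $\mu$ is the regularization parameter, whatever the singularity is. The second is a sequence of parameters that starts from a single point, stays on one branch of the path, and decreases doubly exponentially with bounded work per step. The third is a set of tests that makes it unnecessary to know the fractional power or the region where the expansion is valid.

## 2 Trust region methods

We use the trust region methods of [15, Definition 1]. They work with symmetric matrices $B_i$, radii $0<\Delta_i\le\overline\Delta$ and models $Q_i(d)=g^T(x_i)d+\frac12d^TB_id$. The following two properties hold with fixed numbers $0<\sigma\le1$ and $0<\rho<1$.

**(T1)** The direction vector satisfies $\|d_i\|\le\Delta_i$ and

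$$-Q_i(d_i)\ge\frac\sigma2\|g(x_i)\|\min\left(\Delta_i,\frac{\|g(x_i)\|}{\|B_i\|}\right).$$

**(T2)** If $F(x_i)-F(x_i+d_i)\ge-\rho\,Q_i(d_i)$, the point $x_{i+1}=x_i+d_i$ is accepted. Otherwise $x_{i+1}=x_i$.

The Gauss–Newton method takes $B_i=J^T(x_i)J(x_i)$, and the Newton method takes $B_i=G(x_i)$. The remaining rules, including the update of the radius, enter only through the following known result ([15, Theorems 1 and 9], see also [7]).

**Theorem 1.** (Global convergence) *Let A1 hold and let the set $\{x:F(x)\le F(x_1)\}$ be bounded. Then the Gauss–Newton trust region method gives $g(x_i)\to0$.*

At a degenerate solution, no rule for switching between these two matrices guarantees even a linear rate.

**Theorem 2.** (Sublinear convergence) *Let $x=(u,v)$ and $f(x)=(v-u^2,\,u^4)$, so that the origin is the only stationary point of $F$. Let the points $x_i=(u_i,v_i)$ satisfy (T1) and (T2), where every $B_i$ is either $J^T(x_i)J(x_i)$ or $G(x_i)$. If $0<u_1\le\rho\sigma/512$ and $\|f(x_1)\|\le3u_1^4$, then*

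$$u_i\ge\frac{u_1}{1+8(i-1)u_1}\qquad\text{for all }i\ge1.$$

**Proof** We show by induction that $u_i>0$ and $\|f(x_i)\|\le3u_i^4$. Only accepted steps matter. We omit the index $i$, write $+$ for $i+1$, and put $d=(d_u,d_v)$. Since $F$ does not increase, $u^4\le\|f\|\le3u_1^4$. Hence $u\le\rho\sigma/256$ and $\|B\|\le2$.

(a) The second order term in (2) is $\mathrm{diag}(-2f_1+12u^6,0)$. For both choices of $B$, the inequality $Q(d)\le0$ therefore gives

$$\|f+Jd\|^2\le\|f\|^2+2\|f\|d_u^2.$$

The first component of $f+Jd-f_+$ equals $d_u^2$, and $\|f_+\|\le\|f\|$. Thus $t=d_u^2/\|f\|$ satisfies $t\le1+\sqrt{1+2t}$, so $t\le4$. It follows that

$$|d_u|\le\min(\Delta,4u^2),\qquad u_+\ge u(1-4u)>0.\tag{3}$$

(b) If $\|f\|\le2u^4$, then $\|f_+\|\le2u^4\le3u_+^4$ by (3).

(c) If $\|f\|>2u^4$, then $\|g\|\ge|f_1|\ge\|f\|/2$. Put $\theta=\min(\Delta/\|f\|,1)$. Conditions (T1) and (T2) give

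$$1-F_+/F\ge\rho\sigma\theta/8.$$

From (3) and $\|f\|\le3u^4$ we obtain

$$1-(u_+/u)^8\le8|d_u|/u\le32u\theta\le\rho\sigma\theta/8.$$

So $F/u^8$ does not increase, which completes the induction. Finally, (3) implies $1/u_+\le1/u+8$. □

## 3 Regularization paths

For a point $a\in R^n$, which will be the starting point, and for $\mu>0$, we denote

$$F_\mu(x)=F(x)+\frac\mu2\|x-a\|^2,\qquad g_\mu(x)=g(x)+\mu(x-a),\qquad G_\mu(x)=G(x)+\mu I.\tag{4}$$

The function $F_\mu$ is a sum of squares with the residuals $f(x)$ and $\sqrt\mu\,(x-a)$. Its level sets are bounded.

We call a set *definable* if it is globally subanalytic, and a mapping definable if its graph is. These sets form an o-minimal structure containing all semialgebraic sets and all bounded subanalytic sets [9]. Anything described from definable objects by a first order formula is again definable. This includes derivatives, minima and limits. Under A1 and A2, the restrictions of $f$, $g$ and $G$ to any ball are definable. We need the following standard facts [4], [9].

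**Lemma 1.**

*(a) In a definable family of nonempty sets, one point of each set can be selected by a definable mapping.*

*(b) A definable function of $\mu\in(0,\varepsilon)$ has a limit in $[-\infty,\infty]$ as $\mu\downarrow0$. If it is bounded, it equals $\xi(\mu^{1/q})$ for all small $\mu$, where $q$ is a positive integer and $\xi$ is analytic in a neighborhood of zero.*

*(c) Let $A\subset(0,\varepsilon)\times R^n$ be definable with finite fibers $A_\mu$. Then there are finitely many definable mappings whose values at $\mu$ form $A_\mu$ for all small $\mu$.*

*(d) Let $D\subset R^n$, $A\subset D\times(0,\infty)$ and $X:A\to R^l$ be definable. Suppose that for each $b\in D$ one has $(b,\mu)\in A$ for all small $\mu$. Then almost every $b\in D$ is the center of an open ball $U$ such that, for some $\varepsilon>0$, the set $U\times(0,\varepsilon)$ lies in $A$ and $X$ is continuously differentiable on it.*

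Part (a) is definable choice, and (b) consists of the monotonicity theorem and the Puiseux expansion. Parts (c) and (d) follow from cell decomposition. For (d), take a $C^1$ cell decomposition compatible with $A$, $X$, $D\times R$ and $R^n\times\{0\}$. Almost every $b\in D$ lies in an open cell of the base. The cell directly above this one has the form $0<\mu<h(b)$ with $h$ continuous or infinite. It meets $A$, so it is contained in $A$.

Since $F$ is not convex, $G(x)$ can have an eigenvalue close to $-\mu$. The next theorem excludes this at the stationary points of $F_\mu$. The reason is that $\mu G_\mu^{-1}$ is the derivative of such a point with respect to $a$. Generic boundedness of derivatives with respect to parameters is a familiar property of subanalytic mappings (compare [17]), and we prove the case that we need.

**Theorem 3.** *Let A1 and A2 hold. There is a set $E\subset R^n$ of measure zero with the following property. For every $a\notin E$ and every bounded set $K\subset R^n$, there are numbers $C_0,\varepsilon_0>0$, a positive integer $q$, and a finite set $\Xi$ of mappings into $R^n$, analytic in a neighborhood of $[0,\varepsilon_0^{1/q}]$, such that the following holds for $0<\mu\le\varepsilon_0$ and $s=\mu^{1/q}$.*

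*(i) Every $\xi\in\Xi$ satisfies*

$$g_\mu(\xi(s))=0,\qquad\|G_\mu^{-1}(\xi(s))\|\le C_0/\mu.\tag{5}$$

*(ii) If $z\in K$ and $\|g_\mu(z)\|\le\mu^3$, then $\|z-\xi(s)\|\le2C_0\mu^2$ for some $\xi\in\Xi$.*

**Proof** Fix a positive integer $N$. For $b\in R^n$ and $\mu>0$, define

$$S(b,\mu)=\{x:\|x\|\le N,\ g(x)+\mu(x-b)=0\},$$

$$\gamma(b,\mu)=\min\big(\{1\}\cup\{\sigma_{\min}(G_\mu(x))/\mu:x\in S(b,\mu)\}\big),$$

where $\sigma_{\min}$ is the smallest singular value. The minimum exists because $S(b,\mu)$ is compact. The functions $\gamma$ and $\gamma_0(b)=\lim_{\mu\downarrow0}\gamma(b,\mu)$ are definable.

(a) We prove that $D=\{b:\gamma_0(b)=0\}$ has measure zero. Suppose that it does not. On the set $A=\{(b,\mu):b\in D,\ \gamma(b,\mu)<1\}$, select definably a point $X(b,\mu)\in S(b,\mu)$ at which the minimum is attained. By Lemma 1(d), $X$ is continuously differentiable on some set $U\times(0,\varepsilon)\subset A$. Differentiating the identity $g(X)+\mu(X-b)=0$ gives

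$$G_\mu(X)\,\frac{\partial X}{\partial b}=\mu I.$$

Hence $G_\mu(X)$ is nonsingular, and $\|\partial X/\partial b\|=1/\gamma(b,\mu)\to\infty$ as $\mu\downarrow0$ for every $b\in U$.

Every element of $\partial X/\partial b$ has a limit by Lemma 1(b). Thus there are indices $i,j$, a sign, and a definable set $D_1\subset U$ of positive measure such that $\psi=\pm\partial X_i/\partial b_j$ tends to $+\infty$ for all $b\in D_1$. Apply Lemma 1(d) to the set $\{(b,\mu)\in D_1\times(0,\varepsilon):\psi(b,\mu)>0\}$. We obtain a ball $U_1\subset D_1$ and $\varepsilon_1>0$ such that $\psi>0$ on $U_1\times(0,\varepsilon_1)$.

Take a segment in $U_1$ parallel to the $j$-th axis. Since $\|X\|\le N$, the integral of $\psi(\cdot,\mu)$ over this segment is at most $2N$ for all $\mu<\varepsilon_1$. By Fatou's lemma it tends to infinity as $\mu\downarrow0$, which is a contradiction.

(b) For each positive integer $l$, apply Lemma 1(d) to the set of pairs with $\gamma_0(b)>1/l$ and $\gamma(b,\mu)>1/l$. Together with (a), this shows that every point $a$ outside a set $E_N$ of measure zero has a neighborhood $U$, and numbers $C_0,\varepsilon>0$, such that

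$$\|G_\mu^{-1}(x)\|\le C_0/\mu\qquad\text{if }x\in S(b,\mu),\ b\in U,\ 0<\mu<\varepsilon.\tag{6}$$

Let $E$ be the union of the sets $E_N$.

(c) Let $a\notin E$, and choose $N$ so that $\|z\|\le N-1$ on $K$. By (6) and the inverse function theorem, the compact set $S(a,\mu)$ is discrete, and therefore finite, for small $\mu$. By Lemma 1(b) and (c), it consists of the points $\xi(\mu^{1/q})$, $\xi\in\Xi$, where $q$ is a common multiple of finitely many denominators. This proves (i).

(d) Let $z$ be as in (ii), and put $b=a+g_\mu(z)/\mu$. Then $z\in S(b,\mu)$ and $\|b-a\|\le\mu^2$, so (6) applies to $z$ for small $\mu$. Consider the mapping

$$x\mapsto x-G_\mu^{-1}(z)g_\mu(x)$$

on the ball $\|x-z\|\le2C_0\mu^2$. It moves the center by at most $C_0\mu^2$. By A1, the norm of its derivative is $O(\mu)$ uniformly in $z$, hence at most $1/2$ for small $\mu$. So it has a fixed point in the ball. For small $\mu$ this point belongs to $S(a,\mu)$, which proves (ii). □

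The integer $q$ reflects the singularity and can be arbitrarily large. The power of $\mu$ in (5) is the same for all problems, so the method below can use fixed tolerances.

## 4 Difference Newton method with extrapolation

Let $0<\mu_0\le1/2$, and let $q$ be a positive integer, regarded as a guess of the integer in Theorem 3. We set

$$p=4q,\qquad\tau=2^{1/p},\qquad\mu_k=\mu_0\exp\big(-\mu_0^2(\tau^k-1)\big),\qquad s_k=\mu_k^{1/q}\tag{7}$$

for $k\ge0$. The first changes of $\mu_k$ are very small, which keeps the iterates on one branch $\xi$. Later, $\mu_k$ is squared, up to a constant factor, every $p$ steps. For $k\ge1$ we write

$$h_k=\ln\frac{s_{k-1}}{s_k}=\frac{\tau-1}{q}\,\mu_0^2\,\tau^{k-1},\tag{8}$$

$$I_k=\{\max(0,k-p),\dots,k-1\},\qquad\lambda_{kj}=\prod_{i\in I_k,\ i\ne j}\frac{s_i-s_k}{s_i-s_j},\quad j\in I_k.\tag{9}$$

The numbers $\lambda_{kj}$ are the Lagrange weights for extrapolation to $s_k$ from the nodes $s_j$, $j\in I_k$.

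**Description 1.** (Extrapolation run) Let $z\in R^n$. The run $\mathcal R(z,\mu_0,q)$ performs the following iteration for $k=0,1,2,\dots$

**(E1)** Set $y_0=z$ if $k=0$, and $y_k=\sum_{j\in I_k}\lambda_{kj}x_j$ otherwise.

**(E2)** Let $B_k$ be the symmetric part of the matrix with columns $(g(y_k+\mu_k^2e_j)-g(y_k))/\mu_k^2$, where $e_1,\dots,e_n$ are the coordinate vectors. Set $M_k=B_k+\mu_kI$. Stop the run if $M_k$ is singular.

**(E3)** Starting from $w=y_k$, perform three steps $w:=w-M_k^{-1}g_{\mu_k}(w)$. Denote the result by $x_k$.

**(E4)** Stop the run unless

$$\|g_{\mu_k}(x_k)\|\le\mu_k^3,\qquad\|x_k-y_k\|\le\mu_k,\tag{10}$$

$$F(x_k)\le F(a),\qquad\|x_k-z\|\le\|z-a\|,\tag{11}$$

and, if $k\ge2$,

$$\|x_k-x_{k-1}\|\le2\,\frac{s_{k-1}}{s_{k-2}}\,\|x_{k-1}-x_{k-2}\|.\tag{12}$$

One iteration needs $n+4$ evaluations and one matrix decomposition. A run that never stops is called *infinite*.

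**Lemma 2.** *If $k\ge1$ and $j\in I_k$, then*

$$\mu_j^2\le\mu_k,\qquad|\lambda_{kj}|\le(2p)^{p-1},\qquad\prod_{i\in I_k}(s_i-s_k)\le2\mu_k^2.\tag{13}$$

**Proof** (a) By (7), $\mu_{j+p}/\mu_j^2=\exp(-\mu_0^2)/\mu_0>1$. Since $k\le j+p$, the first inequality follows.

(b) Let $i\in I_k$, $i\ne j$, and put $\alpha=\ln(s_i/s_k)$, $\beta=|\ln(s_i/s_j)|$. Both numbers are nonempty sums of at most $p$ terms $h_l$ with $k-p<l\le k$. Any two such terms differ by a factor less than 2, so $\alpha\le2p\beta$. By concavity,

$$1-e^{-ct}\le c(1-e^{-t})\qquad\text{for }c\ge1,\ t\ge0.\tag{14}$$

Consequently

$$\frac{s_i-s_k}{|s_i-s_j|}=\frac{s_i(1-e^{-\alpha})}{\max(s_i,s_j)(1-e^{-\beta})}\le2p,$$

which gives the second inequality.

(c) If $k\ge p$, the product is at most $s_{k-p}^p=\mu_{k-p}^4\le\mu_k^2$. If $k<p$, then $\tau^k-1\le1$, so $s_0-s_k\le\mu_0^2$ and $\mu_k\ge e^{-1/4}\mu_0$. The other factors are less than one, so the product is at most $\mu_0^2\le2\mu_k^2$. □

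We first show that the tests force every infinite run to converge fast, whether or not $q$ was guessed correctly.

**Theorem 4.** (Superlinear convergence) *Let A1 hold, let $g(a)\ne0$, and let the run $\mathcal R(z,\mu_0,q)$ be infinite. Then $x_k\to x_*$, where $g(x_*)=0$ and $F(x_*)\le F(a)$. There are numbers $c,C>0$ such that, for all large $k$,*

$$\|x_k-x_*\|\le C\|x_{k-1}-x_*\|^{1+(\tau-1)/q},\qquad\|x_k-x_*\|\le\exp(-c\tau^k).\tag{15}$$

**Proof** (a) Put $\delta_k=\|x_k-x_{k-1}\|$ and $\eta_k=2e^{-h_k}$. The numbers $\eta_k$ decrease to zero, and $\delta_{k+1}\le\eta_k\delta_k$ by (12). Hence $x_k$ converges to a point $x_*$. Conditions (10) and (11) give $g(x_*)=0$ and $F(x_*)\le F(a)$. As soon as $\eta_k\le1/4$, we have

$$\|x_k-x_*\|\le\sum_{i>k}\delta_i\le\tfrac43\eta_k\delta_k,\qquad\|x_{k-1}-x_*\|\ge\delta_k-\|x_k-x_*\|\ge\tfrac23\delta_k.$$

Therefore

$$\|x_k-x_*\|\le2\eta_k\|x_{k-1}-x_*\|.\tag{16}$$

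Together with (8), this gives the second inequality in (15).

(b) Since $g(a)\ne0$, we have $x_*\ne a$. By (10), $\|g(x_k)\|\ge\mu_k\|x_k-a\|-\mu_k^3$, and by A1, $\|g(x_k)\|=O(\|x_k-x_*\|)$. Hence $\mu_k=O(\|x_k-x_*\|)$. Formulas (7) and (8) give

$$\eta_k\le2(\mu_{k-1}/\mu_0)^{(\tau-1)/q}.$$

Substituting into (16) yields the first inequality in (15). □

Next we show that a run with the right $q$ never stops if $\mu_0$ is small.

**Theorem 5.** *Let A1 and A2 hold, let $a\notin E$ and $g(a)\ne0$, let $K$ be a bounded set, and let $\overline F<F(a)$. Let $q$ be the integer from Theorem 3. There is $\varepsilon_1>0$ such that the run $\mathcal R(z,\mu_0,q)$ is infinite whenever*

$$0<\mu_0\le\varepsilon_1,\qquad z\in K,\qquad F(z)\le\overline F,\qquad\|g_{\mu_0}(z)\|\le\mu_0^3.$$

**Proof** All constants in this proof, including those in $O(\cdot)$, are independent of $z$, $\mu_0$ and $k$. The symbol $o(1)$ denotes a quantity tending to zero with $\mu_0$, uniformly in $z$ and $k$.

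By Theorem 3(ii), there is $\xi\in\Xi$ with $\|z-\xi(s_0)\|\le2C_0\mu_0^2$. Since $\Xi$ is finite, it suffices to treat one fixed $\xi$. Write $\xi_k=\xi(s_k)$. We prove by induction that iteration $k$ passes all tests and that

$$\|x_k-\xi_k\|\le\mu_k^4.\tag{17}$$

(a) We first show that

$$\|y_k-\xi_k\|\le C_1\mu_k^2.\tag{18}$$

For $k=0$ this holds by the choice of $\xi$. For $k\ge1$, write

$$y_k-\xi_k=\sum_{j\in I_k}\lambda_{kj}(x_j-\xi_j)+\Big(\sum_{j\in I_k}\lambda_{kj}\xi_j-\xi_k\Big).$$

By the induction hypothesis and (13), the first sum has norm at most $p(2p)^{p-1}\mu_k^2$. The derivatives of $\xi$ up to order $p$ are bounded on $[0,\varepsilon_0^{1/q}]$. The interpolation remainder formula, applied to each component, shows that the second term is $O(\prod_{i\in I_k}(s_i-s_k))$. This is $O(\mu_k^2)$ by (13), which proves (18).

(b) For small $\mu_0$, all points considered lie in a fixed ball. Assumption A1 gives $\|B_k-G(y_k)\|=O(\mu_k^2)$ (see [15, Theorem 8]). Therefore

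$$\|M_k-G_{\mu_k}(w)\|=O(\mu_k^2)\qquad\text{if }\|w-\xi_k\|\le C_1\mu_k^2.\tag{19}$$

Taking $w=\xi_k$ and using (5), we see that $M_k$ is nonsingular and $\|M_k^{-1}\|\le2C_0/\mu_k$ for small $\mu_0$. Since $g_{\mu_k}(\xi_k)=0$, one step of (E3) maps a point $w$ satisfying the condition in (19) to a point $w_+$ with

$$w_+-\xi_k=M_k^{-1}\int_0^1\big(M_k-G_{\mu_k}(\xi_k+t(w-\xi_k))\big)\,dt\;(w-\xi_k).$$

Thus $\|w_+-\xi_k\|\le C_2\mu_k\|w-\xi_k\|$. If $C_2\mu_0\le1$, this estimate applies to all three steps and gives $\|x_k-\xi_k\|\le C_1C_2^3\mu_k^5$. So (17) holds for small $\mu_0$.

(c) By (17) and (18), $\|g_{\mu_k}(x_k)\|=O(\mu_k^4)$ and $\|x_k-y_k\|=O(\mu_k^2)$. So (10) holds for small $\mu_0$.

Letting $\mu\downarrow0$ in (5) gives $g(\xi(0))=0$, hence $\xi(0)\ne a$. Both $z$ and $x_k$ equal $\xi(0)+o(1)$. Therefore $\|x_k-z\|=o(1)$, the distance $\|z-a\|$ is bounded away from zero, and $F(x_k)\le\overline F+o(1)$. So (11) holds for small $\mu_0$.

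(d) It remains to verify (12). By (5) and A1,

$$s^q\|\xi(s)-a\|=\|g(\xi(s))\|=O(\|\xi(s)-\xi(0)\|).$$

Since $\xi(0)\ne a$, the expansion of $\xi$ has the form $\xi(s)=\xi(0)+vs^l+O(s^{l+1})$ with $v\ne0$ and $1\le l\le q$. Integrating $\xi'(s)=ls^{l-1}(v+O(s))$, we obtain for $1\le j\le k$

$$\xi_{j-1}-\xi_j=\omega_j(v+o(1)),\qquad\omega_j=s_{j-1}^l-s_j^l=s_{j-1}^l(1-e^{-lh_j}).$$

By (8),

$$\omega_j\ge\mu_{j-1}(1-e^{-h_1})\ge\mu_{j-1}\mu_0^2/C_3.$$

By (17), the errors in $x_{j-1}$ and $x_j$ add up to at most $2\mu_{j-1}\mu_0^3=o(1)\,\omega_j$. Hence

$$\|x_j-x_{j-1}\|=\omega_j(\|v\|+o(1)).$$

For $k\ge2$, inequality (14) and the relation $h_k=\tau h_{k-1}$ give

$$\frac{\omega_k}{\omega_{k-1}}=\Big(\frac{s_{k-1}}{s_{k-2}}\Big)^l\,\frac{1-e^{-\tau lh_{k-1}}}{1-e^{-lh_{k-1}}}\le\tau\,\frac{s_{k-1}}{s_{k-2}}.$$

Since $\tau\le2^{1/4}<2$, condition (12) holds for small $\mu_0$. None of the restrictions placed on $\mu_0$ depends on $k$, so the induction is complete. □

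**Remark 2.** The only property of $B_k$ used above, besides symmetry, is $\|B_k-G(y_k)\|=O(\mu_k^2)$. For sparse problems, one can therefore keep the term $J^TJ$ in (2) and apply differences only to the reduced gradients of the residuals, as in [15, Section 11]. The number of differences is then governed by the number of variables in one residual.

**Remark 3.** The switching rule of [11] and [15] is designed to select the Gauss–Newton matrix when the residual tends to zero. At a degenerate zero, the second order term can remain essential. Let

$$f(u,v)=(u^4-v^2,\ \sqrt2\,u^2v),\qquad F(u,v)=(u^8+v^4)/2,$$

and let both components of $a$ be nonzero. At the minimizer of $F_\mu$, the numbers $|u|$ and $|v|$ have the exact orders $\mu^{1/7}$ and $\mu^{1/3}$. The Rayleigh quotient at $e_2$ shows that the Gauss–Newton iteration matrix $I-(J^TJ+\mu I)^{-1}G_\mu$ has an eigenvalue not less than

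$$1-\frac{6v^2+\mu}{4v^2+2u^4+\mu}=1-O(\mu^{2/21}).$$

This is why (E2) approximates the whole Hessian matrix even for zero residual problems.

## 5 Hybrid method for degenerate problems

The Gauss–Newton method supplies the points from which the runs start.

**Description 2.** (Hybrid method with extrapolation) Let $a$ be the starting point. If $g(a)=0$, terminate. Otherwise set $z_0=a$, $\nu_1=\min(1/2,\|g(a)\|)$ and $\nu_{r+1}=\nu_r/2$. Perform the following cycle for $r=1,2,\dots$

**(H1)** Apply the Gauss–Newton trust region method to the sum of squares $F_{\nu_r}$, starting from $z_{r-1}$, until a point $z_r$ with $\|g_{\nu_r}(z_r)\|\le\nu_r^3$ is reached.

**(H2)** For $q=1,\dots,r$, perform the run $\mathcal R(z_r,\nu_r,q)$. Discard the points of every run that stops.

If a run is infinite, the method remains in it. No Lipschitz constant, rank, multiplicity or Łojasiewicz exponent has to be supplied.

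**Theorem 6.** (Global and superlinear convergence) *Let A1 hold and let $g(a)\ne0$. The method of Description 2 has the following properties.*

*(i) Either it enters an infinite run after finitely many evaluations, or it generates an infinite sequence $z_r$ with $g(z_r)\to0$.*

*(ii) Let A2 also hold, and let $a$ lie outside the set $E$ of measure zero from Theorem 3. Then the second case can occur only with an unbounded sequence $z_r$. In particular, the first case occurs if $\{x:F(x)\le F(a)\}$ is bounded.*

*(iii) In the first case, the iterates converge with Q-order greater than one to a stationary point $x_*$ with $F(x_*)\le F(a)$. For small $\varepsilon>0$, the inequality $\|x_k-x_*\|\le\varepsilon$ is reached after at most*

$$N_0+4q(n+4)\log_2\ln(1/\varepsilon)\tag{20}$$

*evaluations in total. Here $q$ is the parameter of the infinite run, and $N_0$ does not depend on $\varepsilon$.*

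**Proof** (a) The level sets of $F_{\nu_r}$ are bounded, so (H1) is finite by Theorem 1. We have

$$F(z_r)\le F_{\nu_r}(z_r)\le F_{\nu_r}(z_{r-1}),$$

and $F_\nu(x)$ is nondecreasing in $\nu$. Thus $F_{\nu_r}(z_r)\le F(a)$ for all $r$, which implies

$$\|g(z_r)\|\le\nu_r\|z_r-a\|+\nu_r^3\le\sqrt{2\nu_rF(a)}+\nu_r^3.$$

If all runs stop, the right-hand side tends to zero. This proves (i).

(b) Since $\|g_{\nu_1}(a)\|=\|g(a)\|>\nu_1^3$, we have $z_1\ne a$. Hence the number $\overline F=F_{\nu_2}(z_1)$ satisfies

$$F(z_r)\le\overline F<F_{\nu_1}(z_1)\le F(a)\qquad\text{for }r\ge2.$$

Suppose that all runs stop and that all points $z_r$ lie in a bounded set $K$. Take $q$ and $\varepsilon_1$ from Theorem 5, and choose $r\ge\max(2,q)$ with $\nu_r\le\varepsilon_1$. Then (H2) performs the run $\mathcal R(z_r,\nu_r,q)$, and this run is infinite. The contradiction proves (ii).

(c) Assertion (iii) follows from Theorem 4, since $\tau^{4q}=2$ and each iteration of the run needs $n+4$ evaluations. □

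The set of solutions of an underdetermined problem is often unbounded. The following theorem covers this case. Its condition on $\overline x$ holds at every zero of $f$ and at every global minimizer. It also holds at any local minimizer if the maximum radius $\overline\Delta$ is small enough.

**Theorem 7.** (Local convergence) *Let A1 and A2 hold, and let $F(x)\ge F(\overline x)$ whenever $\|x-\overline x\|\le2\overline\Delta$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\|a-\overline x\|\le\delta$, $a\notin E$ and $g(a)\ne0$, then the method of Description 2 converges as in Theorem 6(iii) to a local minimizer $x_*$ such that $F(x_*)=F(\overline x)$ and $\|x_*-\overline x\|\le\varepsilon$.*

**Proof** (a) We use the Łojasiewicz gradient inequality for continuously differentiable subanalytic functions [5]. It gives numbers $L,\alpha>0$ such that

$$|F(x)-F(\overline x)|\le L\|g(x)\|^{1+\alpha}\tag{21}$$

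near $\overline x$. Decreasing $\varepsilon$, we may assume that $\varepsilon\le\min(1,\overline\Delta)$ and that (21) holds on $U=\{x:\|x-\overline x\|\le\varepsilon\}$. Define

$$W_r(x)=\frac{F(x)-F(\overline x)}{\nu_r}+\frac12\|x-a\|^2,\qquad\overline W=L\nu_1^\alpha+2^{1+\alpha}L\sum_{r=1}^\infty\nu_r^\alpha.$$

Since $g(\overline x)=0$, the number $\overline W$ tends to zero as $a\to\overline x$. Choose $\delta$ so that $\|a-\overline x\|\le\delta$ implies $\nu_1=\|g(a)\|$ and

$$\|a-\overline x\|+2\sqrt{2\overline W}\le\varepsilon.\tag{22}$$

(b) We show by induction that every point $x$ accepted in (H1) satisfies $\|x-a\|\le\sqrt{2\overline W}$, and so lies in $U$. Suppose that this holds for all earlier accepted points, and let $x$ be accepted in cycle $r$.

By (21), $W_1(a)\le L\nu_1^\alpha$. During step (H1) of cycle $j$, the function $W_j$ does not increase. For $1\le j<r$, we have $z_j\in U$ and $\|g(z_j)\|\le\nu_j\|z_j-a\|+\nu_j^3\le2\nu_j$, so

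$$W_{j+1}(z_j)-W_j(z_j)=\frac{F(z_j)-F(\overline x)}{\nu_j}\le2^{1+\alpha}L\nu_j^\alpha.$$

Hence $W_r(x)\le\overline W$. The point $x$ lies within distance $\overline\Delta$ of a point of $U$, so $F(x)\ge F(\overline x)$. Therefore $\|x-a\|^2/2\le W_r(x)\le\overline W$, as required.

(c) The points $z_r$ are bounded by (b). By Theorem 6, the method enters an infinite run started from some $z_r$. Condition (11) gives $\|x_*-a\|\le2\|z_r-a\|$, so $x_*\in U$ by (22). Since $g(x_*)=0$, inequality (21) gives $F(x_*)=F(\overline x)$. Finally, $x_*$ is an interior point of the ball on which $F\ge F(\overline x)$, so it is a local minimizer. □

**Remark 4.** The discarded runs are cheap. Let $0<\varepsilon<1/2$. A run with $\mu_0\ge\varepsilon$ has $\mu_k\le\varepsilon$ as soon as $k\ge4q\log_2(1+\varepsilon^{-2}\ln(1/\varepsilon))$. The inequality $\nu_r\ge\varepsilon$ implies $q\le r\le\log_2(1/\varepsilon)$. Thus all runs together perform $O(\log^4(1/\varepsilon))$ iterations before the method first obtains a point with $\|g_\mu(x)\|\le\mu^3$ for some $\mu\le\varepsilon$. This bound has an absolute constant and needs only A1. It does not include the work done in (H1).

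**Remark 5.** Strict saddle points can be excluded. Suppose that (H1) is replaced by a finite descent procedure that, in addition, makes the smallest eigenvalue of $G_{\nu_r}(z_r)$ at least $-\nu_r^2$. Suppose also that a run is stopped whenever $M_k$ is not positive definite. Then Theorem 6 remains true, and $G(x_*)$ is positive semidefinite.

Indeed, in the proof of Theorem 5, the eigenvalues of $G_{\mu_0}(\xi_0)$ are at least $-O(\mu_0^2)$, and their moduli are at least $\mu_0/C_0$. So they are positive for small $\mu_0$. By continuity and (5), the eigenvalues of $G_{\mu_k}(\xi_k)$ are at least $\mu_k/C_0$ for all $k$. Hence $M_k$ is positive definite by (19). In any infinite run, $M_k\to G(x_*)$ by (10).

## 6 Conclusions

- Under A1 and A2, with bounded level sets and for almost every starting point, an order of convergence greater than one can be attained without any nondegeneracy condition. This applies, for example, to the problem of Theorem 2, where the Gauss–Newton and Newton trust region methods can need at least a constant multiple of $1/\varepsilon$ iterations to come within $\varepsilon$ of the solution.
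- The result also covers every coercive real analytic objective function $\Phi$. It suffices to take $m=1$ and $f=\sqrt{2(\Phi-c)}$ with $c<\min\Phi$.
- The guarantee is asymptotic. We give no bound on $q$ or $N_0$ in (20), and the orders in (15) approach one as $q$ grows. The limit in Theorem 6 is stationary, but it need not be a minimizer.
- The analysis uses iterates accurate to $\mu_k^4$, so an implementation would generally need extended precision. We have made no numerical tests and make no claim about practical efficiency.
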